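# Limits of Tuning the Parameter in the Effective Dai-Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Effective Dai-Liao (EDL) conjugate gradient method is studied with its parameter rule replaced by an arbitrary sequence $t_k$. The backtracking constants are assumed to satisfy $2(1-\omega)\varphi>1.59$, as they do in the published implementation. Consider any nondegenerate minimizer, in any dimension, near which the Hessian is Lipschitz continuous. Let the Hessian there have largest eigenvalue $L\ge4$ and a sufficiently large condition number $\kappa$. It is proved that, from a nonempty open set of starting points, every sequence with $|t_k|/L$ below a small constant gives gradient norms between constant multiples of $e^{-7k/\kappa}$ and $e^{-7k/(4\kappa)}$. On this set no such sequence, even one chosen with full knowledge of the objective, is asymptotically more than four times as fast as the EDL rule. For quadratics with two distinct eigenvalues and large $L$ and $\kappa$, a lower bound of order $\kappa$ iterations per digit is proved for the whole range $0\le t_k\le2L$, which contains the standard rules. In the plane it holds for all but a fraction $1/\kappa$ of the starting directions. The order $\kappa$ is attained, and the bound fails for the larger range $[-3L,2L]$.

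## 1. Introduction and Background Results

We consider the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1}$$

with a smooth objective $f$, and write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Ivanov, Stanimirović, Shaini, Ahmad, and Wang [1] solve (1) by the conjugate gradient (CG) iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

in which

$$\beta_k=\frac{N_k-t_k\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad N_k=\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\,|g_k^Tg_{k-1}|.\tag{3}$$

The term containing $t_k$ is due to Dai and Liao [2]. The numerator $N_k$ appears in Zhang [3], and a version of (3) without the absolute value appears in Yao et al. [4]. The step size is produced by Algorithm 1.

> **Algorithm 1** (backtracking). Given $0<\omega<1/2$ and $0<\varphi<1$, let $\alpha_k$ be the first number $\alpha$ in the list $1,\varphi,\varphi^2,\dots$ for which $f(x_k+\alpha d_k)\le f(x_k)+\omega\alpha g_k^Td_k$.

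The *Effective Dai-Liao* (EDL) method of [1] takes

$$t_k=t_k^*=\frac{\|g_k\|^2}{\max\{1,d_{k-1}^Tg_k\}+\max\{0,d_{k-1}^Tg_k\}+\|g_k\|^2}<\min\{1,\|g_k\|^2\}.\tag{4}$$

This rule was designed to stay in $(0,1)$. The paper [1] gives a convergence theorem for uniformly convex functions, without a rate, and proposes the search for better rules as future work.

The best choice of the Dai-Liao parameter is one of the open problems listed by Andrei [5]. Well-known proposals are

$$\begin{gathered}t_{k1}=2\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad t_{k4}=\frac{\|y_{k-1}\|}{\|s_{k-1}\|},\qquad t_{k5}=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2},\\ t_{k2}=\vartheta_k+\tfrac12t_{k1}-t_{k5},\qquad t_{k3}=t_{k4}+t_{k5},\end{gathered}\tag{5}$$

numbered as in [1]. Hager and Zhang [6] introduced $t_{k1}$, and Dai and Kou [7] introduced $t_{k2}$ with a scaling parameter $\vartheta_k$. The rules $t_{k3}$ and $t_{k4}$ are due to Babaie-Kafaki and Ghanbari [8], and $t_{k5}$ was proposed by Andrei [9]. Later work is described in [10, 11]. On a strictly convex quadratic with largest eigenvalue $L$, all the values (5) lie in $[0,2L]$, provided that $0\le\vartheta_k\le L$.

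The question here is how much *any* rule can gain in (3). We first recall the closest lower bounds.

Akaike [12] described the zigzag of exact steepest descent between the extreme eigenvectors; see also Yu [13], and Raydan and Svaiter [14] for relaxed steps. Our reduction to two eigenvectors follows Akaike's picture. Crowder and Wolfe [15] and Powell [16] showed that CG with exact searches can be merely linearly convergent on quadratics if its first direction is wrong.

With the usual first direction, CG with exact searches terminates on quadratics. The slow examples for such methods, given by Nemirovsky and Yudin [17] and Das Gupta et al. [18], are therefore specially built nonquadratic functions. Moreover, $t_k$ has no effect under exact searches. Recently, Li et al. [19] excluded superlinear convergence of the Barzilai-Borwein method on an open set of quadratics and starting points. That result concerns one fixed method and a particular family of spectra.

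In our bounds the objective is given in advance, and $t_k$ may be chosen with complete knowledge of it. We know of no earlier bound of this kind for a Dai-Liao-type method. Suppose that $2(1-\omega)\varphi>1.59$, and let $L$ and $\kappa$ be the largest eigenvalue and the condition number of the Hessian at the minimizer.

1. At every nondegenerate minimizer with a locally Lipschitz Hessian, $L\ge4$, and large $\kappa$, there is an open set of starting points from which all sequences with small $|t_k|/L$ need order $\kappa$ iterations per digit. Asymptotically, none of them gains more than a factor of four over $t_k^*$ on this set (Theorem 7 and Corollary 8). For large $L$, this covers every rule with values in $(0,1)$.
2. On quadratics with two distinct eigenvalues and large $L$ and $\kappa$, the order $\kappa$ is necessary throughout $0\le t_k\le2L$. It suffices that the initial gradient has a nonzero component for the smaller eigenvalue, of at most $0.9$ times the size of the other component (Theorem 9). Linear CG solves these problems in two steps.
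3. On quadratics with $L\ge1$, the order $\kappa$ is sufficient throughout $[0,2L]$. The range in the second result cannot be enlarged to $[-3L,2L]$ (Propositions 10 and 11).

All statements concern the coefficient (3), including its absolute value. Section 2 contains the proofs. Section 3 compares the analysis with the experiments reported in [1], and Section 4 lists what remains open.

## 2. The EDL Method with an Arbitrary Parameter and Its Convergence Rate

By *the method* we mean (2), (3), and Algorithm 1, with a real sequence $t_1,t_2,\dots$ and no stopping tolerance.

**Assumption 1.**

(1) The backtracking constants satisfy $2(1-\omega)\varphi>1.59$.

(2) The function $f$ has a local minimizer $x^*$ near which $\nabla^2f$ is Lipschitz continuous, and $A=\nabla^2f(x^*)$ is positive definite.

The values $\omega=10^{-4}$ and $\varphi=0.8$ used in [1] satisfy part (1). We denote the extreme eigenvalues of $A$ by $\mu$ and $L$, and put $\kappa=L/\mu$.

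For a descent direction $d_k$, define $\alpha_k^*$ and the overshoot $r_k$ by

$$\alpha_k^*=-\frac{g_k^Td_k}{d_k^TAd_k},\qquad \alpha_k=(1+r_k)\alpha_k^*.$$

If $f$ is quadratic, the test in Algorithm 1 is equivalent to $\alpha\le2(1-\omega)\alpha_k^*$. Consequently, for quadratics,

$$0.59<r_k\le1-2\omega\quad\text{whenever }\alpha_k<1,\text{ in particular whenever }\alpha_k^*\le\tfrac12.\tag{6}$$

The idea of the proofs is as follows. The overshoot (6) keeps consecutive gradients at an obtuse angle. The absolute value then makes $N_k$ smaller than the numerator $g_k^Ty_{k-1}$ that conjugacy requires. Since $g_k^Ts_{k-1}>0$, a positive $t_k$ lowers $\beta_k$ further. The difficulty is to show that a varying $t_k$ cannot steer the method out of this regime.

We use an orthonormal basis in which $A=L\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $1/\kappa=\lambda_1\le\dots\le\lambda_n=1$. A vector is written as $g=(g_1,\tilde g,g_n)$, and $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_{n-1})$. The $i$th coordinate of $g_k$ is $g_{k,i}$. Whenever the denominators are nonzero, put

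$$u_k=\left|\frac{g_{k,1}}{g_{k,n}}\right|,\quad z_k=\frac{d_{k,1}/g_{k,1}}{d_{k,n}/g_{k,n}},\quad \nu_k=1+\frac{d_{k,n}}{g_{k,n}},\quad p_k=\frac{\tilde g_k}{g_{k,n}},\quad w_k=\frac{\tilde d_k}{d_{k,n}}.$$

Thus $z_0=1$, $\nu_0=0$, and $w_0=p_0$. One step is described by

$$\ell_k=L\alpha_k(1-\nu_k),\quad \chi_k=\frac{g_{k+1,1}}{g_{k,1}},\quad q_k=-\frac{g_{k+1,n}}{g_{k,n}},\quad m_k=\frac{\beta_{k+1}}{L\alpha_k}.$$

The departure from a quadratic is measured by

$$R_k=y_k-As_k,\qquad e_k=\left(\frac{R_{k,1}}{g_{k,1}},\ \frac{\tilde R_k}{g_{k,n}},\ \frac{R_{k,n}}{g_{k,n}}\right).$$

With $\pm$ denoting the sign of $g_{k,1}/g_{k,n}$, we have

$$\begin{gathered}g_k=g_{k,n}(\pm u_k,\,p_k,\,1),\qquad Ls_k=-\ell_kg_{k,n}(\pm u_kz_k,\,w_k,\,1),\\ g_{k+1}=g_{k,n}(\pm u_k\chi_k,\ p_k-\ell_k\Lambda w_k+\tilde e_k,\ -q_k),\end{gathered}\tag{7}$$

where

$$\begin{gathered}\frac{\ell_k}{1+r_k}=(1-\nu_k)L\alpha_k^*=\frac{1+u_k^2z_k+p_k^Tw_k}{1+u_k^2z_k^2/\kappa+w_k^T\Lambda w_k},\\ \chi_k=1-\frac{\ell_kz_k}{\kappa}+e_{k,1},\qquad q_k=\ell_k-1-e_{k,n}.\end{gathered}\tag{8}$$

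Further, $d_{k+1}=-g_{k+1}+m_kLs_k$. If $\chi_k,q_k>0$, this gives

$$\begin{gathered}m_k=\frac{N_{k+1}-t_{k+1}g_{k+1}^Ts_k}{Ls_k^Ty_k},\qquad \nu_{k+1}=\frac{m_k\ell_k}{q_k},\qquad u_{k+1}=\frac{u_k\chi_k}{q_k},\\ z_{k+1}=\frac{1+m_k\ell_kz_k/\chi_k}{1-\nu_{k+1}},\qquad w_{k+1}=\frac{p_{k+1}-\nu_{k+1}w_k}{1-\nu_{k+1}}.\end{gathered}\tag{9}$$

We compare these exact relations with a *reduced map* $(u,z)\mapsto(u',z')$, which depends on two inputs $r$ and $\tau$:

$$\begin{gathered}\ell=(1+r)(1+u^2z),\qquad q=\ell-1,\qquad u'=\frac uq,\qquad c=\frac{1-uu'}{\sqrt{(1+u^2)(1+u'^2)}},\\ m^\circ=\frac{u^2}{(1+u^2)(1+|c|)},\qquad m=m^\circ-\frac{\tau r}{1+r},\qquad \nu'=\frac{m\ell}{q},\qquad z'=\frac{1+m\ell z}{1-\nu'}.\end{gathered}\tag{10}$$

A quadruple $(u,z,r,\tau)$ is called *regular* if $u\ge0$, $r>0$, $q>0$, and $\nu'<1$.

**Lemma 2.** *Let $\mathcal C$ be a compact set of regular quadruples and let $\eta>0$. There is $\eta_0>0$, depending only on $\mathcal C$ and $\eta$, with the following property. Suppose that $(u_k,z_k,r_k,\tau)\in\mathcal C$ and*

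$$1/\kappa,\ \|p_k\|,\ \|w_k\|,\ \|e_k\|,\ |t_{k+1}/L-\tau|\ \le\ \eta_0.\tag{11}$$

*Then $s_k^Ty_k>0$, and $\chi_k,\ell_k,q_k,m_k,\nu_{k+1},u_{k+1},z_{k+1}$ differ by at most $\eta$ from $1,\ell,q,m,\nu',u',z'$, respectively.*

*Proof.* By (7)–(9), the listed quantities are fixed functions of $u_k,z_k,r_k,t_{k+1}/L,1/\kappa,e_{k,1},e_{k,n}$ and of the inner products among $p_k,w_k,\Lambda w_k,\tilde e_k$. These functions are continuous wherever their denominators are nonzero. The inner products are at most $\eta_0^2$ in modulus, for every $n$ and every spectrum.

Set the five quantities in (11) equal to zero and normalize $g_{k,n}=1$. Then $g_k=(\pm u,0,1)$ and $g_{k+1}=(\pm u,0,-q)$, and the cosine of the angle between them is $-c$. Hence

$$N_{k+1}=\frac{\|g_{k+1}\|^2(1-c^2)}{1+|c|}=m^\circ\ell^2,\qquad Ls_k^Ty_k=\ell^2,\qquad Lg_{k+1}^Ts_k=\frac{r\ell^2}{1+r}.$$

So (8) and (9) become (10), and regularity makes all denominators positive. Uniform continuity near the compact set $\mathcal C$ completes the proof. ∎

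For $u>0$ it is convenient to write

$$b=1/u,\qquad \sigma=uz,\qquad M=m(b+b'),\qquad M^\circ=m^\circ(b+b'),$$

with $b'=1/u'$ and $\sigma'=u'z'$. Then (10) takes the form

$$\begin{gathered}b'=rb+(1+r)\sigma,\qquad \zeta:=b'-\sigma=\frac{r(b+b')}{1+r},\qquad M=M^\circ-\tau\zeta,\\ \nu'=\frac M{b'},\qquad \sigma'=\frac{1+M\sigma}{b'-M}=\frac{u'+\nu'\sigma}{1-\nu'}.\end{gathered}\tag{12}$$

**Lemma 3.** *If $q>0$ and $0\le u,u'\le U\le1$, then $c\ge0$ and*

$$m^\circ\le\frac{U^2}2,\qquad \frac{m^\circ}q\le\frac{U^2}2,\qquad \frac{m^\circ\ell}{q}\le U^2.\tag{13}$$

*If also $u>0$, then*

$$\frac1{2b}+\frac{1+b'^2}{2b'(1+b^2)}\ \le\ M^\circ=\frac{b+b'}{(1+b^2)(1+c)}.\tag{14}$$

*Proof.* Write $u=\tan\theta$ and $u'=\tan\theta'$ with $\theta,\theta'\in[0,\pi/4]$. Then $c=\cos(\theta+\theta')\ge0$, and

$$m^\circ=\frac{\sin^2\theta}{1+c},\qquad \frac{m^\circ}q=\frac{\sin\theta\cos\theta\tan\theta'}{1+c}.$$

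Both expressions are nondecreasing in $\theta$ and $\theta'$, and both equal $U^2/2$ at $\theta=\theta'=\arctan U$. Their sum is $m^\circ\ell/q$, which proves (13).

Since $(1+b^2)(1+b'^2)\ge(1+bb')^2$, we have $1+c\le2bb'/(1+bb')$. Now (14) follows from the identity $(b+b')(1+bb')=b(1+b'^2)+b'(1+b^2)$. ∎

The next two lemmas give compact sets that the reduced map cannot leave.

**Lemma 4.** *Let $K_1$ be the set of pairs $(u,z)$ with*

$$2.1\le b\le2/\omega,\qquad z\ge0.9,\qquad \sigma\le0.9,\qquad 0.59b+1.59\sigma\ge2.11.\tag{15}$$

*If $(u,z)\in K_1$, $0.59\le r\le1-\omega$, and $\tau=0$, then the quadruple is regular and $(u',z')$ satisfies all inequalities in (15) strictly. Moreover,*

$$q\ge0.59,\quad \ell<2.86,\quad \ell/q<2.7,\quad 0\le m<0.114,\quad 0\le m/q<0.114,\quad 0\le\nu'<0.227.\tag{16}$$

*Proof.* By (12),

$$2.11\le b'\le(1-\omega)\frac2\omega+1.8<\frac2\omega.$$

Since $0<u^2z=\sigma/b\le3/7$, the first three bounds in (16) hold. The others follow from (13) with $U=1/2.1$. In particular, $z'\ge1$ and

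$$\sigma'\le\frac{0.477+0.227\cdot0.9}{0.773}<0.9.$$

It remains to verify the last inequality in (15). From $b'\ge0.59b$ and (14),

$$Mb'\ge\frac{0.59+0.59^2}{2}>0.469,\qquad \sigma\ge\frac{0.9}b\ge\frac{0.531}{b'}.$$

Therefore

$$\sigma'\ge\frac{1+M(\sigma+1/b')}{b'}\ge\frac1{b'}+\frac{0.718}{b'^3},$$

and so

$$0.59b'+1.59\sigma'\ge0.59b'+\frac{1.59}{b'}+\frac{1.14}{b'^3}.$$

The right side is convex in $b'$. At $b'=2.1$ its derivative is positive and its value exceeds $2.119$. ∎

**Lemma 5.** *Put $U=1/1.001$ and $V=6000$. There is an absolute constant $Z>1$ for which the set $K_2$ of pairs $(u,z)$ with $u\ge0$ and*

$$u\le U,\qquad 0.59+1.59u^2z\ge1.002u,\qquad |uz|\le V,\qquad |z|\le Z\tag{17}$$

*has the following property. If $(u,z)\in K_2$, $0.59\le r\le1$, and $0\le\tau\le2$, then the quadruple is regular, $\nu'\le U^2$, and $(u',z')$ satisfies all inequalities in (17) strictly.*

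*Proof.* If $u=0$, then $q=r$, $u'=0$, $\nu'=-\tau$, and $|z'|\le1+\frac23|z|$. The claim follows for any $Z>3$.

Let $u>0$. The second inequality in (17) reads $0.59b+1.59\sigma\ge1.002$. It implies $b+\sigma>0$, and hence $b'\ge1.002$. Thus $q>0$ and $u'<U$. By (13) and $\tau\ge0$, we get $\nu'\le U^2<1$.

*The second inequality.* Put $H=0.63(b'+1)$. It suffices to prove $b'+\sigma'>H$, because then

$$0.59b'+1.59\sigma'>1.0017(b'+1)-b'>1.003.$$

By (12), $b'+\sigma'=(1+b'^2-M\zeta)/(b'-M)$, and the denominator is positive. So we must show that

$$D:=1-0.63b'+0.37b'^2+M(H-\zeta)>0.$$

Suppose first that $\zeta\ge H$. Since $r\le1$, we have $\zeta-H\le\frac12(b-b'/4)$. Also $M\le(b+b')/(1+b^2)$. Hence

$$M(\zeta-H)\le\frac{b^2+\frac34bb'}{2(1+b^2)}\le\frac12+\frac{3b'}{16}.$$

It follows that $D\ge0.37b'^2-0.8175b'+0.5$. This quadratic has a negative discriminant, so $D>0$.

Suppose next that $Y=H-\zeta>0$. By (14),

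$$M^\circ\ge\frac1{2b}+\frac1{1+b^2}\ge1.4-0.51b.$$

The last step uses the tangent at $b=3/2$ to the middle expression, which is convex for $b\ge1$. Since $r\ge0.59$, we have $b\le2.7\zeta-b'$. Together with $\tau\le2$, this gives

$$M\ge1.4+0.51b'-3.38\zeta\ge3.38Y-(1.62b'+0.73).$$

Minimization over $Y$ yields $MY\ge-(1.62b'+0.73)^2/13.52$. Thus $D\ge0.175b'^2-0.805b'+0.96$. The discriminant is again negative, so $D>0$.

*The third inequality.* We use the last formula in (12). If $\nu'\le0$, then $|\sigma'|\le(1+|\nu'|V)/(1+|\nu'|)<V$. If $0<\nu'\le0.4$, then $|\sigma'|\le(1+0.4V)/0.6<V$. In the remaining case,

$$0.4<\nu'\le\frac{1+b/b'}{(1+b^2)(1+c)}.$$

For $b\ge4$ the right side is at most $5/17$. For $b'\ge10$ we have $c>0.6$, and the right side is at most $0.55/1.6$. Both values are below $0.4$, so $b<4$ and $b'<10$. Hence $|\sigma|=|b'-rb|/(1+r)<10$, and $|\sigma'|\le11/(1-U^2)<V$.

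*The fourth inequality.* Since $|\sigma|\le V$, we have $q=r+O(u)$ and $\nu'=-\tau+O(u)$ as $u\to0$, with constants independent of $Z$. Moreover, $z'=(1+\nu'qz)/(1-\nu')$ and $\tau r/(1+\tau)\le2/3$. So there is an absolute $u_*>0$ such that $|z'|\le2+\frac34|z|$ for $u\le u_*$. For $u>u_*$,

$$|z'|=|\sigma'|b'\le V(1/u_*+2V).$$

Any $Z>\max\{8,V(1/u_*+2V)\}$ therefore has the required property. ∎

The intermediate eigenvalues will be controlled by a norm that works for all the steps at once.

**Lemma 6.** *For each $\xi\in[0,1/2]$ there is a norm $|\cdot|_\xi$ on $\mathbb R^2$, with $|(v,v_-)|_\xi\ge|v|$ and $|(v,v)|_\xi=|v|$, that has the following property. If $0\le a\le3.75$, $-0.01\le m\le0.125$, and*

$$v_+=v+a\big(m(v-v_-)-\xi v\big),$$

*then $|(v_+,v)|_\xi\le|(v,v_-)|_\xi$.*

*Proof.* For $\xi=0$, take $|v|+|v-v_-|$ and use $|v_+-v|\le\frac12|v-v_-|$.

For $0<\xi\le1/4$, take $\max\{|v|,\,|v-v_-|/(8\xi)\}$. If this is at most $1$, then $|m(v-v_-)|\le\xi$. Since $a\xi\le1$, we obtain $|v_+|\le(1-a\xi)+a\xi=1$ and $|v_+-v|\le2a\xi\le8\xi$.

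For $1/4<\xi\le1/2$, take $\max\{|v|,|v_-|\}$. We have $v_+=(1+am-a\xi)v-amv_-$. The inequalities $m+|m|\le\xi$ and $a(\xi+|m|-m)\le3.75\cdot0.52<2$ give $|1+am-a\xi|+a|m|\le1$. ∎

We can now prove the main result.

**Theorem 7.** *There is $\delta>0$, depending only on $\omega$, with the following property. Let Assumption 1 hold, with $L\ge4$ and $\kappa\ge1/\delta$. Then $x^*$ has a neighborhood such that, for every $x_0$ in it with*

$$3|g_{0,1}|<|g_{0,n}|<4|g_{0,1}|,\qquad \|\tilde g_0\|<\delta|g_{0,1}|,\tag{18}$$

*and for every sequence with $|t_k|\le\delta L$, the method is well defined and*

$$\frac12\,e^{-7k/\kappa}\le\frac{\|g_k\|}{\|g_0\|}\le\frac2\omega\,e^{-7k/(4\kappa)}\qquad\text{for all }k\ge0.\tag{19}$$

Since $\nabla f$ is a local homeomorphism at $x^*$, condition (18) defines a nonempty open set with $x^*$ in its closure.

*Proof.* Apply Lemmas 2 and 4 with $\mathcal C=K_1\times[0.59,1-\omega]\times\{0\}$. By compactness, the strict inequalities in Lemma 4 hold with a uniform margin. We can therefore fix $\delta\le10^{-3}$ such that the hypotheses of Lemma 2, with $\eta_0=4\delta$, imply $(u_{k+1},z_{k+1})\in K_1$ and

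$$\begin{gathered}|\nu_{k+1}|\le0.23,\qquad \chi_k,\,q_k\ge\tfrac12,\qquad \ell_k\ge1.5,\\ \ell_k,\ \frac{\ell_k}{\chi_k},\ \frac{\ell_k}{q_k}\le2.88,\qquad \frac{m_k}{\chi_k},\ \frac{m_k}{q_k}\in[-0.01,\,0.115].\end{gathered}\tag{20}$$

Let $\mathcal B$ be a ball centered at $x^*$ on which the Hessian is Lipschitz continuous and at least $\frac\mu2I$. On this ball, $\|x-x^*\|\le2\|\nabla f(x)\|/\mu$. Below, the constants in $O(\cdot)$ and the required smallness of $\|g_0\|$ depend only on $f$, $\omega$, and $\varphi$. We prove by induction that

$$\begin{gathered}x_k\in\mathcal B,\qquad (u_k,z_k)\in K_1,\qquad |\nu_k|\le0.23,\\ \|p_k\|\le2\delta,\qquad \|w_k\|\le4\delta,\qquad 0<|g_{k,1}|\le(1-1/\kappa)^k|g_{0,1}|.\end{gathered}\tag{21}$$

For $k=0$ this follows from (18), because $z_0=1$ and $0.59b+1.59/b>2.11$ for $3<b<4$. Assume (21) up to the index $k$. For $l\le k$ we then have

$$\|g_l\|\le2|g_{l,n}|\le\frac4\omega|g_{l,1}|,\qquad \|d_l\|\le3\|g_l\|,\qquad \sum_{l\le k}\|g_l\|=O(\|g_0\|).\tag{22}$$

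*The line search.* By (8), the direction $d_k$ is a descent direction and $L\alpha_k^*\le1.43/0.77<1.9$. Thus $2\alpha_k^*<0.95$. By (22), all points $x_k+\alpha d_k$ with $0<\alpha\le1$ are within $O(\|g_k\|)$ of $x^*$, and so they lie in $\mathcal B$. For these $\alpha$,

$$f(x_k+\alpha d_k)-f(x_k)-\alpha g_k^Td_k=\tfrac12\alpha^2d_k^TAd_k\,\big(1+O(\|g_k\|)\big).$$

The test in Algorithm 1 therefore reads $\alpha(1+O(\|g_k\|))\le2(1-\omega)\alpha_k^*$. For small $\|g_0\|$ it rejects $\alpha=1$. It accepts $\alpha_k$ and rejects $\alpha_k/\varphi$, so Assumption 1 gives $0.59\le r_k\le1-\omega$.

*The extreme coordinates.* We have $\|R_k\|=O(\|g_k\|^2)$, and hence $\|e_k\|=O(\|g_k\|)$ by (22). For small $\|g_0\|$,

$$\|e_k\|\le\frac1{100\kappa}.\tag{23}$$

By the choice of $\delta$, we obtain $(u_{k+1},z_{k+1})\in K_1$ and (20). Since $\ell_kz_k\ge1.35$, relations (8) and (23) give $\chi_k\le1-1/\kappa$.

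*The intermediate coordinates.* Put $a_l=L\alpha_l=\ell_l/(1-\nu_l)$ and $m_{-1}=0$. By (20), the numbers $a_l$, $a_l/\chi_l$, and $a_l/q_l$ are at most $2.88/0.77<3.75$. For $l\le k$ and every $i$, iteration (2) gives

$$g_{l+1,i}=(1-a_l\lambda_i)g_{l,i}+a_lm_{l-1}(g_{l,i}-g_{l-1,i})+F_{l,i},\tag{24}$$

where $F_l=R_l-a_lm_{l-1}R_{l-1}$.

Fix $1<i<n$. We compare the $i$th coordinate with the first one if $\lambda_i\le1/2$, and with the last one otherwise. Let $j\in\{1,n\}$ be the chosen index, and set

$$\xi=|\lambda_i-\lambda_j|\le\tfrac12,\qquad v_l=\frac{g_{l,i}}{g_{l,j}},\qquad v_{-1}=v_0.$$

Subtract $v_l$ times the $j$th equation in (24) from the $i$th, and divide by $g_{l+1,j}$. The result is

$$v_{l+1}=v_l+\hat a_l\big(\hat m_l(v_l-v_{l-1})-\xi v_l\big)+\frac{F_{l,i}-v_lF_{l,j}}{g_{l+1,j}}.\tag{25}$$

Here $\hat m_0=0$, and

$$(\hat a_l,\hat m_l)=\left(\frac{a_l}{\chi_l},\frac{m_{l-1}}{\chi_{l-1}}\right)\ \text{ if }j=1,\qquad (\hat a_l,\hat m_l)=\left(\frac{a_l}{q_l},\frac{m_{l-1}}{q_{l-1}}\right)\ \text{ if }j=n.$$

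In both cases the coefficients lie in the range of Lemma 6.

From (22) and $\chi_l,q_l\ge1/2$, we get $|v_l|\le4/\omega$, $\|g_{l-1}\|=O(\|g_l\|)$, and $\|g_l\|=O(|g_{l+1,j}|)$. So the last term in (25) is $O(\|g_l\|)$. Lemma 6, the triangle inequality, and (22) now give

$$|v_{k+1}|\le|v_0|+O(\|g_0\|)\le|g_{0,i}/g_{0,1}|+O(\|g_0\|).$$

Since $|g_{k+1,j}|\le|g_{k+1,n}|$, it follows that $\|p_{k+1}\|\le\delta+O(\|g_0\|)\le2\delta$. By (9),

$$\|w_{k+1}\|\le\frac{2\delta+0.23\cdot4\delta}{0.77}<4\delta.$$

This completes the induction.

*The lower bound.* Put $S_k=\ell_kz_k$. Then $S_0\le2.88$, and (9) and (20) give

$$S_{k+1}=a_{k+1}\left(1+\frac{m_k}{\chi_k}S_k\right)\le3.75\,(1+0.115S_k).$$

Hence $S_k\le6.6$ for all $k$. By (8) and (23), $\chi_k\ge1-6.61/\kappa\ge e^{-7/\kappa}$. Moreover, $\|g_k\|\ge2.3|g_{k,1}|$ and $\|g_0\|\le4.3|g_{0,1}|$. This proves the left inequality in (19).

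*The upper bound.* By (8), (23), and $q_l\ge1+\ln q_l$, we have $\ell_l\ge1.999+\ln q_l$. Also,

$$\sum_{l<k}\ln q_l=\ln\frac{u_0}{u_k}+\sum_{l<k}\ln\chi_l\ge-1-\frac{7k}\kappa.$$

Thus $\sum_{l<k}\ell_l\ge1.99k-1$. Since $\ln\chi_l\le-(0.9\ell_l-0.01)/\kappa$, we obtain

$$|g_{k,1}|\le e^{(0.9-1.78k)/\kappa}|g_{0,1}|.$$

The right inequality in (19) follows from (22) and $\|g_0\|\ge3|g_{0,1}|$. ∎

**Corollary 8.** *Under the hypotheses of Theorem 7, let $x_0$ satisfy (18) and be sufficiently close to $x^*$, and let $0<\varepsilon<1/2$. To reach $\|g_k\|\le\varepsilon\|g_0\|$, the rule $t_k^*$ needs at most $\lceil\frac{4\kappa}7\ln\frac2{\omega\varepsilon}\rceil$ iterations, while every sequence with $|t_k|\le\delta L$ needs at least $\frac\kappa7\ln\frac1{2\varepsilon}$. If $L\ge1/\delta$, the lower bound applies to every sequence in $(0,1)$.*

*Proof.* Only the inequality $t_k^*\le\delta L$ needs checking. Take $x_0$ so close to $x^*$ that $(2\|g_0\|/\omega)^2\le\delta L$. The gradient $g_k$ depends only on $t_1,\dots,t_{k-1}$. If these are admissible, then (19) holds at the index $k$, and (4) gives $t_k^*\le\|g_k\|^2\le\delta L$. Induction completes the proof. ∎

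When there are no intermediate eigenvalues, both the range of $t_k$ and the set of starting points can be made much larger.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold for a quadratic $f$ whose Hessian has exactly two distinct eigenvalues $\mu<L$, with $L\ge C$ and $\kappa\ge C$. Let $P$ be the orthogonal projector onto the eigenspace of $\mu$, and suppose that*

$$0<\|Pg_0\|\le0.9\,\|(I-P)g_0\|.\tag{26}$$

*Then, for every sequence with $0\le t_k\le2L$, the method is well defined and*

$$\|g_k\|\ge e^{-Ck/\kappa}\|Pg_0\|\qquad\text{for all }k\ge0.$$

*Proof.* All gradients and directions lie in the plane spanned by $Pg_0$ and $(I-P)g_0$. We may thus assume $n=2$, so that $p_k$ and $w_k$ are absent and $e_k=0$. We show by induction that

$$(u_k,z_k)\in K_2,\qquad u_k>0,\qquad 1-\nu_k\ge10^{-3}.\tag{27}$$

For $k=0$ this follows from (26), $z_0=1$, and $0.59+1.59u^2\ge1.9u$.

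Assume (27). Then $0<1+u_k^2z_k\le1+V$. By (8), $d_k$ is a descent direction and $L\alpha_k^*\le10^3(1+V)$. For large $C$ we get $\alpha_k^*\le1/2$, and (6) gives $r_k\in[0.59,1]$.

Apply Lemmas 2 and 5 on the compact set $K_2\times[0.59,1]\times[0,2]$, with $\tau=t_{k+1}/L$. The only nonzero quantity in (11) is $1/\kappa$, and $1-U^2>10^{-3}$. Hence, for large $C$, we have $\chi_k,q_k>0$, and (27) holds at the index $k+1$.

Finally, (8) gives

$$\chi_k=1-\frac{\ell_kz_k}{\kappa}\ge1-\frac{2(1+V)Z}{\kappa}\ge e^{-C/\kappa},$$

provided that $\kappa\ge C\ge4(1+V)Z$. Since $\|Pg_{k+1}\|=\chi_k\|Pg_k\|$, the theorem follows. ∎

In the plane, (26) fails only if $x_0-x^*$ is an eigenvector for $L$, or makes an angle smaller than $\arctan\frac1{0.9\kappa}$ with the eigenspace of $\mu$. These directions form a fraction less than $1/\kappa$ of the circle. Theorem 9 applies to $t_k^*$, to the rules (5) with $0\le\vartheta_k\le L$, and to any strategy for switching between them.

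The order $\kappa$ is attained throughout the same range.

**Proposition 10.** *Let Assumption 1 hold for a quadratic $f$ with $L\ge1$, and let $0\le t_k\le2L$. Put $\Delta_k=f(x_k)-f(x^*)$. From every starting point, and for every $k\ge1$ with $g_k\neq0$,*

$$\Delta_{k+1}\le\left(1+\frac\omega{4\kappa}\right)^{-1}\Delta_{k-1}.$$

*Proof.* Put $E_k=s_k^Ty_k$ and $h_k=g_{k+1}^Ts_k/E_k=r_k/(1+r_k)$. Let $\psi$ be the angle between $g_k$ and $g_{k-1}$. Then $0\le N_k\le\|g_k\|^2\sin^2\psi$, which gives

$$\begin{gathered}N_k\le\|g_k\|^2,\qquad N_k\le\|y_{k-1}\|^2\le LE_{k-1},\\ \frac{\beta_k}{\alpha_{k-1}}=\frac{N_k}{E_{k-1}}-t_kh_{k-1},\end{gathered}\tag{28}$$

where the last identity is (3). If $d_{k-1}$ is a descent direction, then $-1<r_{k-1}<1$ and $h_{k-1}<1/2$. So, by induction,

$$-g_k^Td_k=\|g_k\|^2-N_kh_{k-1}+t_kh_{k-1}^2E_{k-1}\ge\tfrac12\|g_k\|^2.$$

If $\alpha_j=1$ for some $j\in\{k-1,k\}$, that step decreases $f$ by at least $\frac\omega2\|g_j\|^2\ge\omega\mu\Delta_j\ge\omega\Delta_{k+1}/\kappa$, and the claim follows.

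Otherwise (6) holds for both steps, and (28) gives $|\beta_k/\alpha_{k-1}|\le L$. Suppose that $E_{k-1}\le\|g_k\|^2/(4L)$. Then

$$\sqrt{d_k^TAd_k}\le\sqrt L\|g_k\|+L\sqrt{E_{k-1}}\le\tfrac32\sqrt L\|g_k\|,$$

and therefore

$$E_k=(1+r_k)^2\frac{(g_k^Td_k)^2}{d_k^TAd_k}\ge\frac{\|g_k\|^2}{4L}.$$

In either case, $E_{k-1}+E_k\ge\|g_k\|^2/(4L)\ge\Delta_{k+1}/(2\kappa)$. Step $j$ decreases $f$ by at least $\omega E_j/(1+r_j)\ge\omega E_j/2$, which completes the proof. ∎

The restriction on $t_k$ in the lower bounds cannot be dropped.

**Proposition 11.** *Let Assumption 1 hold for a quadratic with exactly two distinct eigenvalues, with $\mu\ge2$ and $\kappa>4$, and let (26) hold. There is a sequence $t_k\in[-3L,2L]$ for which $\|g_{k+2}\|\le(1-2\omega)\|g_k\|$ for all $k\ge1$.*

*Proof.* Again take $n=2$. By (26), $1/L\le\alpha_0^*\le2/L$, so (6) applies to the first step. Thus $1+r_0\le\ell_0\le4$, $q_0\ge r_0$, and $\chi_0>0$.

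Choose $\beta_1=q_0$. Then $d_1=-(1+q_0/\chi_0)(g_{1,1},0)$, and $\beta_1/\alpha_0=Lq_0/\ell_0\in[Lh_0,L]$. By (28), this choice corresponds to a value $t_1\in[-L/h_0,\,L/r_0]\subset[-3L,2L]$.

For $k\ge2$, the direction $d_{k-1}$ will lie along one coordinate axis, with eigenvalue $\lambda\in\{\mu,L\}$. Choose $\beta_k$ so that $d_k$ has no component along that axis. Then $d_k$ is minus the projection of $g_k$ onto the other axis.

For every $k\ge1$ we now have $\alpha_k^*\le1/\mu\le1/2$, so (6) holds. The steps multiply the two coordinates of the gradient alternately by $-r_k$, which gives the stated contraction. For $k\ge2$, we have $\beta_k/\alpha_{k-1}=\lambda h_{k-1}$ and $N_k\le\|y_{k-1}\|^2=\lambda E_{k-1}$. Hence (28) gives $t_k\in[-\lambda,\lambda/r_{k-1}]\subset[-3L,2L]$. ∎

This sequence uses the eigenvectors of $A$. It marks a limit of Theorem 9 and is not proposed as a practical rule.

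## 3. Comparison with Numerical Experiments

No new computations were made. This section is a heuristic comparison, and no proof depends on it.

For constant inputs $r\in[0.59,1]$ and $\tau\in[0,2]$, put $\rho=(1-r)/(1+r)$. Substitution in (10) shows that the reduced map has a fixed point with $q=1$, $u^2z=\rho$, and

$$\ell z=\frac{2(1+2\rho)}{1+2\tau(1-\rho)}.\tag{29}$$

By (8), the number of iterations per digit near this point should be proportional to $\kappa/(\ell z)$, which is an increasing affine function of $\tau$. In a zigzag dominated by the largest eigenvalue, the rules $t_k^*$, $t_{k4}$, and $t_{k3}$ correspond roughly to $\tau=0,1,2$. Formula (29) then predicts iteration counts in the ratios $1:2.5:4$ for $r=0.6$, and $1:3:5$ for $r=1$. Table 1 shows the totals reported in [1] for two quadratic test problems.

Table 1: Numbers of iterations, taken from [1, Table 1].

| Test function | $t_k^*$ | $t_{k4}$ | $t_{k3}$ | Ratios |
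|---|---|---|---|---|
| Perturbed quadratic | 305622 | 754291 | 1203710 | 1 : 2.47 : 3.94 |
| Quadratic QF1 | 309509 | 799192 | 1270802 | 1 : 2.58 : 4.11 |

The agreement suggests that $t_k^*$ wins on these problems because it is negligible compared with $L$. It is only suggestive. These runs are not known to satisfy the hypotheses of our theorems, and [1] states the two competing methods without the absolute value in $N_k$.

## 4. Conclusion

Lower bounds have been proved that hold simultaneously for all parameter sequences in a given range, for backtracking constants that include those of [1]. At every sufficiently ill-conditioned nondegenerate minimizer with a Lipschitz Hessian and $L\ge4$, there is an open set of starting points on which sequences with small $|t_k|/L$ keep the order $\kappa$ of steepest descent. On that set, $t_k^*$ is asymptotically within a factor of four of the best of them. For quadratics with two eigenvalues and large $L$ and $\kappa$, the order $\kappa$ persists on the whole range $[0,2L]$, from all starting points satisfying (26).

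Several questions remain open. The thresholds $\delta$ and $C$ come from compactness arguments and have not been optimized; the value of $C$ given by the proof is very large. Formula (29) suggests that the constants $7/4$ and $7$ in (19) could be brought close to $2$ and $3$. We have also not determined whether, for a general spectrum, the lower bound extends to almost all starting points or to the full range $[0,2L]$.

## References

[1] B. Ivanov, P. S. Stanimirović, B. I. Shaini, H. Ahmad, and M.-K. Wang, "A novel value for the parameter in the Dai-Liao-type conjugate gradient method," *Journal of Function Spaces*, vol. 2021, Article ID 6693401, 2021.

[2] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

[3] L. Zhang, "An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation," *Applied Mathematics and Computation*, vol. 215, pp. 2269–2274, 2009.

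[4] S. Yao, X. Lu, and Z. Wei, "A conjugate gradient method with global convergence for large-scale unconstrained optimization problems," *Journal of Applied Mathematics*, vol. 2013, Article ID 730454, 2013.

[5] N. Andrei, "Open problems in nonlinear conjugate gradient algorithms for unconstrained optimization," *Bulletin of the Malaysian Mathematical Sciences Society*, vol. 34, pp. 319–330, 2011.

[6] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[7] Y.-H. Dai and C.-X. Kou, "A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search," *SIAM Journal on Optimization*, vol. 23, pp. 296–320, 2013.

[8] S. Babaie-Kafaki and R. Ghanbari, "The Dai-Liao nonlinear conjugate gradient method with optimal parameter choices," *European Journal of Operational Research*, vol. 234, pp. 625–630, 2014.

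[9] N. Andrei, "A Dai-Liao conjugate gradient algorithm with clustering of eigenvalues," *Numerical Algorithms*, vol. 77, pp. 1273–1282, 2018.

[10] S. Babaie-Kafaki, "A survey on the Dai-Liao family of nonlinear conjugate gradient methods," *RAIRO Operations Research*, vol. 57, pp. 43–58, 2023.

[11] S. Babaie-Kafaki, M. Kimiaei, and Z. Aminifard, "From a scalar to a matrix setting for the Dai-Liao parameter," arXiv:2607.17337, 2026.

[12] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[13] T. Yu, "The essential best and average rate of convergence of the exact line search gradient descent method," arXiv:2305.09140, 2023.

[14] M. Raydan and B. F. Svaiter, "Relaxed steepest descent and Cauchy-Barzilai-Borwein method," *Computational Optimization and Applications*, vol. 21, pp. 155–167, 2002.

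[15] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM Journal of Research and Development*, vol. 16, pp. 431–433, 1972.

[16] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[19] D. Li, X. Jiang, and M. Hong, "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$," arXiv:2607.21579, 2026.
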